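# Mean-variance portfolio selection: a short proof of the maximum principle under initial-terminal cost coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi and Wu recently obtained a stochastic maximum principle for forward-backward systems whose cost couples the terminal forward state with the initial backward state. We give a short proof in their setting: a convex control domain, a forward equation independent of the backward state, dynamics with bounded derivatives, and costs with quadratic growth and linearly growing gradients. The endpoint terms are absorbed into the Hamiltonian, so the error in the first-order expansion of the cost is a single remainder. Perturbations of size $1/j$ make the state increments square summable, and one application of dominated convergence then removes this remainder. No variational equation is used, and the derivatives of the data need not be continuous. Sufficiency under convexity follows from the same expansion. As an illustration, we verify the classical mean-variance strategy in a nondegenerate market with bounded deterministic coefficients.

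**Highlights**

- One remainder covers the dynamics, the running cost and the coupled endpoint cost.
- One convergent series supplies both pointwise convergence and a dominating function.
- Second moments and differentiability of the data suffice.

## 1. Introduction

In the portfolio model of Markowitz [1], risk is measured by the variance of wealth. In its continuous-time version, solved by Zhou and Li [2], wealth evolves according to
$$
dx_t=(r_tx_t+B_tu_t)\,dt+u_t^\top D_t\,dW_t,\qquad x_0=a. \tag{1}
$$
Here $r$ is the interest rate, $B$ the row vector of excess returns, $D$ the volatility matrix, and $u$ the vector of amounts held in the stocks. Given $\lambda\ge0$, the investor minimizes
$$
\operatorname{Var}[x_T]-\lambda\,\mathbb E x_T. \tag{2}
$$
Li, Shi and Wu [3] regard $y_t=\mathbb E[x_T\mid\mathcal F_t]$ as a backward state, which turns (2) into $\mathbb E[(x_T-y_0)^2-\lambda x_T]$. This leads them to forward-backward control problems with an endpoint cost $\Phi(x_T,y_0)$. Their main theorem is a stochastic maximum principle (SMP) for such problems, and they complement it with a sufficient condition.

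The proof in [3] follows Peng [4]. It solves a linearized forward-backward system, quotes from [4] the convergence of the state difference quotients to that solution, and differentiates the cost term by term. The linearized state is then eliminated by duality. Mixed initial-terminal conditions had also been studied by Yong [5]. For forward systems, Jourani and Silva [6] derive the first-order principle from an abstract multiplier rule, using Ekeland's principle and metric regularity.

A more direct method starts from an exact formula for the increment of the cost. In deterministic control it goes back to Rozonoer [7]. The closest earlier work is that of Meng, Shi and Tang [8], who use such a formula to obtain necessary and sufficient conditions for forward-backward systems without variational equations. Their model includes observation noise and has a separated endpoint cost. They assume continuously differentiable data, use fourth-moment stability estimates in the supremum norm, and carry separate remainders for the Hamiltonian and the endpoint terms.

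We keep the increment method and shorten the analysis it requires. The contributions are the following.

(i) We combine the Hamiltonian and the endpoint terms into one function of a finite-dimensional variable. Only the remainder of this function has to be estimated, and the coupling in $\Phi$ needs no limit argument of its own.

(ii) We take perturbations of size $1/j$. Since $\sum j^{-2}<\infty$, a mean-square Lipschitz bound already gives almost everywhere convergence of the perturbed states, including $z$, together with a square-integrable majorant. The remainder is then handled by the definition of the derivative. We need no supremum-norm stability, higher moments, integral Taylor formula, subsequences or uniform integrability argument.

(iii) We obtain both optimality theorems of [3] under the assumptions of that paper, with continuity of the derivatives omitted. Beyond basic stochastic calculus, we quote only the solvability of Lipschitz equations, which is already needed to state the theorems.

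The ingredients themselves are known. Lemma 2.1 is the usual exponential-weight estimate (cf. [9]), proved here in full. The Itô computation in Lemma 2.2 is that of [8] and of the sufficiency proof in [3]. Summing a series to produce a majorant is the device of the Riesz–Fischer theorem. What we offer is their combination in (i) and (ii).

Section 2 contains the complete proof. Section 3 returns to (1)–(2), and Section 4 concludes.

## 2. A control problem with coupled initial-terminal values

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space, with augmented natural filtration $\mathbb F=(\mathcal F_t)$. In particular, $\mathcal F_0$-measurable variables are almost surely constant. Matrices carry the trace inner product. For a measurable process $\phi$, adapted or not, put
$$
\|\phi\|^2=\mathbb E\int_0^T|\phi_t|^2\,dt.
$$
Let $L^2_{\mathbb F}$ consist of the progressive processes with $\|\phi\|<\infty$, and $S^2_{\mathbb F}$ of the continuous adapted processes with $\mathbb E\sup_t|\phi_t|^2<\infty$. The abbreviation "a.e." refers to $dt\otimes\mathbb P$.

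Let $U\subseteq\mathbb R^k$ be nonempty and convex, and let $\mathcal U_{ad}$ be the set of $U$-valued processes in $L^2_{\mathbb F}$. The state $(x,y,z)$ takes values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}$ and solves
$$
\begin{cases}
dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t,\\
dy_t=-g(t,x_t,y_t,z_t,u_t)\,dt+z_t\,dW_t,\\
x_0=a\in\mathbb R^n,\qquad y_T=h(x_T).
\end{cases} \tag{3}
$$
Writing $\theta=(x,y,z,u)$, the cost is
$$
J(u)=\mathbb E\Big[\int_0^Tf(t,\theta_t)\,dt+\Phi(x_T,y_0)\Big]. \tag{4}
$$

All coefficients may be random. The maps $b,\sigma,g,f$ and their derivatives are measurable for the product of the progressive and Borel $\sigma$-fields. The same holds for $h,\Phi$, with $\mathcal F_T$ in place of the progressive $\sigma$-field. "Differentiable" means that the first-order expansion in all the spatial variables jointly holds at each point, for increments that stay in the domain.

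**Assumption (H1).** The maps $b,\sigma,g,h$ are differentiable, with uniformly bounded derivatives. For some $u^\circ\in U$,
$$
\mathbb E\Big[\Big(\int_0^T\big(|b(t,0,u^\circ)|+|g(t,0,0,0,u^\circ)|\big)dt\Big)^2+\int_0^T|\sigma(t,0,u^\circ)|^2dt+|h(0)|^2\Big]<\infty.
$$

**Assumption (H2).** The maps $f,\Phi$ are differentiable, and for some constant $C$,
$$
\begin{aligned}
|f(t,\theta)|&\le C(1+|\theta|^2),& |\nabla f(t,\theta)|&\le C(1+|\theta|),\\
|\Phi(x,y)|&\le C(1+|x|^2+|y|^2),& |\nabla\Phi(x,y)|&\le C(1+|x|+|y|).
\end{aligned}
$$

Since $U$ is convex, (H1) makes $b,\sigma,g,h$ uniformly Lipschitz. The choice of $u^\circ$, which is $0$ in [3], is therefore immaterial.

We use the standard existence theorem ([10]; [11, Chapters 3 and 4]). Consider progressive coefficients that are uniformly Lipschitz in the unknowns. Suppose that the drift at zero, $\alpha$, satisfies $\mathbb E(\int_0^T|\alpha_t|dt)^2<\infty$, and that the diffusion coefficient at zero lies in $L^2_{\mathbb F}$. Then a forward equation with a deterministic initial value has a unique solution in $S^2_{\mathbb F}$. A backward equation with a square-integrable $\mathcal F_T$-measurable terminal value has a unique solution in $S^2_{\mathbb F}\times L^2_{\mathbb F}$.

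Solving first for $x$ and then for $(y,z)$, we see that (3) is uniquely solvable and $J$ is finite on $\mathcal U_{ad}$.

**Problem (FBIT).** Minimize $J$ over $\mathcal U_{ad}$.

### 2.1. Variational analysis

Both lemmas below come from Itô's product rule. Suppose that $dX=\alpha\,dt+\gamma\,dW$ and $dY=\alpha'dt+\gamma'dW$, with deterministic initial values and coefficients in $L^2_{\mathbb F}$. Then
$$
\mathbb E\langle X_T,Y_T\rangle-\langle X_0,Y_0\rangle
=\mathbb E\int_0^T\big(\langle\alpha,Y\rangle+\langle X,\alpha'\rangle+\langle\gamma,\gamma'\rangle\big)dt. \tag{5}
$$
Indeed, $X,Y\in S^2_{\mathbb F}$ by Doob's inequality. The other terms of Itô's formula therefore bound its local martingale term by an integrable variable, so that term has mean zero.

Fix $\bar u\in\mathcal U_{ad}$, and mark the associated quantities with a bar. For any $u\in\mathcal U_{ad}$, collect all the arguments of the cost in one process, which need not be adapted:
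$$
\Theta_t=(\theta_t,x_T,y_0).
$$
The symbol $\Delta$ denotes the value under $u$ minus the value under $\bar u$. For example, $\Delta\Theta=\Theta-\bar\Theta$ and $\Delta h=h(x_T)-h(\bar x_T)$.

**Lemma 2.1.** *Under (H1), there is a constant $K$ such that $\|\Delta\Theta\|\le K\|\Delta u\|$ for all $u\in\mathcal U_{ad}$.*

*Proof.* Choose $L\ge1$, depending only on the Lipschitz constants, such that
$$
|\Delta b|^2+|\Delta\sigma|^2\le L(|\Delta x|^2+|\Delta u|^2),\qquad
|\Delta g|^2\le L|\Delta\theta|^2,\qquad
|\Delta h|^2\le L|\Delta x_T|^2.
$$
Put $\beta=2L+1$. Formula (5) for $\Delta x$ and $e^{-\beta t}\Delta x$ gives
$$
\begin{aligned}
e^{-\beta T}\mathbb E|\Delta x_T|^2
&=\mathbb E\int_0^Te^{-\beta t}\big(2\langle\Delta x,\Delta b\rangle+|\Delta\sigma|^2-\beta|\Delta x|^2\big)dt\\
&\le\mathbb E\int_0^Te^{-\beta t}\big(L|\Delta u|^2-|\Delta x|^2\big)dt.
\end{aligned}
$$
Hence $\mathbb E|\Delta x_T|^2+\|\Delta x\|^2\le Le^{\beta T}\|\Delta u\|^2$.

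Since $2\langle\Delta y,\Delta g\rangle\le2L|\Delta y|^2+\frac12|\Delta\theta|^2$, formula (5) for $\Delta y$ and $e^{\beta t}\Delta y$ gives
$$
\begin{aligned}
e^{\beta T}\mathbb E|\Delta h|^2-|\Delta y_0|^2
&=\mathbb E\int_0^Te^{\beta t}\big(\beta|\Delta y|^2-2\langle\Delta y,\Delta g\rangle+|\Delta z|^2\big)dt\\
&\ge\tfrac12\,\mathbb E\int_0^Te^{\beta t}\big(|\Delta y|^2+|\Delta z|^2-|\Delta x|^2-|\Delta u|^2\big)dt.
\end{aligned}
$$
Hence
$$
2|\Delta y_0|^2+\|\Delta y\|^2+\|\Delta z\|^2\le e^{\beta T}\big(2L\,\mathbb E|\Delta x_T|^2+\|\Delta x\|^2+\|\Delta u\|^2\big).
$$
The two estimates bound every component of $\Delta\Theta$. ∎

The Hamiltonian and adjoint equation are those of [3]:
$$
H(t,x,y,z,p,q,\varpi,u)=\langle q,b(t,x,u)\rangle+\langle\varpi,\sigma(t,x,u)\rangle-\langle p,g(t,\theta)\rangle+f(t,\theta),
$$
$$
\begin{cases}
dp_t=-H^y_t\,dt-H^z_t\,dW_t, & p_0=-\mathbb E\,\Phi_y(\bar x_T,\bar y_0),\\
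dq_t=-H^x_t\,dt+\varpi_t\,dW_t, & q_T=\Phi_x(\bar x_T,\bar y_0)-h_x(\bar x_T)^\top p_T.
\end{cases} \tag{6}
$$
Here $H^\tau_t=H_\tau(t,\bar x_t,\bar y_t,\bar z_t,p_t,q_t,\varpi_t,\bar u_t)$ for $\tau=x,y,z,u$. These equations are linear, with bounded coefficients and square-integrable data, and the first involves only $p$. The existence theorem gives a unique solution $(p,q,\varpi)\in S^2_{\mathbb F}\times S^2_{\mathbb F}\times L^2_{\mathbb F}$. In particular, each $H^\tau$ lies in $L^2_{\mathbb F}$.

Keeping this solution fixed, we absorb the endpoint terms into the Hamiltonian:
$$
G(\xi,\eta)=\Phi(\xi,\eta)-\langle p_T,h(\xi)\rangle,\qquad
\mathcal H_t(\theta,\xi,\eta)=H(t,x,y,z,p_t,q_t,\varpi_t,u)+\frac1T\,G(\xi,\eta).
$$
The only remainder we shall need is
$$
R_t=\mathcal H_t(\Theta_t)-\mathcal H_t(\bar\Theta_t)-\langle\nabla\mathcal H_t(\bar\Theta_t),\Delta\Theta_t\rangle.
$$
Put $\Gamma_t=1+|\bar\Theta_t|+|p_t|+|q_t|+|\varpi_t|+|p_T|$, so that $\|\Gamma\|<\infty$. By (H1)–(H2), $|\nabla\mathcal H_t|$ is at most a constant times $\Gamma_t+|\Delta\Theta_t|$ on the segment from $\bar\Theta_t$ to $\Theta_t$. The mean value theorem thus gives a constant $C_1$, independent of $u$, with
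$$
|R|\le C_1(\Gamma+|\Delta\Theta|)\,|\Delta\Theta|. \tag{7}
$$

**Lemma 2.2.** *Under (H1)–(H2), every $u\in\mathcal U_{ad}$ satisfies*
$$
J(u)-J(\bar u)=\mathbb E\int_0^T\big(\langle H^u_t,\Delta u_t\rangle+R_t\big)dt. \tag{8}
$$

*Proof.* Apply (5) to $X=(\Delta x,\Delta y)$ and $Y=(q,p)$. With the adjoint variables held fixed,
$$
\langle q,\Delta b\rangle+\langle\varpi,\Delta\sigma\rangle-\langle p,\Delta g\rangle=\Delta H-\Delta f,
$$
so we obtain
$$
\begin{aligned}
&\mathbb E\big[\langle q_T,\Delta x_T\rangle+\langle p_T,\Delta h\rangle\big]-\langle p_0,\Delta y_0\rangle\\
&\qquad=\mathbb E\int_0^T\big(\Delta H-\Delta f-\langle H^x,\Delta x\rangle-\langle H^y,\Delta y\rangle-\langle H^z,\Delta z\rangle\big)dt.
\end{aligned}
$$
By (6), $q_T=G_\xi(\bar x_T,\bar y_0)$ and $p_0=-\mathbb E\,G_\eta(\bar x_T,\bar y_0)$. Moreover, $\Delta y_0$ is deterministic and $\langle p_T,\Delta h\rangle=\Delta\Phi-\Delta G$. The left side is therefore
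$$
\mathbb E\big[\Delta\Phi-\Delta G+\langle\nabla G(\bar x_T,\bar y_0),(\Delta x_T,\Delta y_0)\rangle\big].
$$
Solving for $\mathbb E[\int_0^T\Delta f\,dt+\Delta\Phi]$ gives (8). ∎

### 2.2. Stochastic maximum principle

**Theorem 2.3.** *Assume (H1)–(H2). Let $\bar u$ be optimal for Problem (FBIT), and let $(p,q,\varpi)$ solve (6). Then, for every $v\in U$,*
$$
\big\langle H_u(t,\bar x_t,\bar y_t,\bar z_t,p_t,q_t,\varpi_t,\bar u_t),\,v-\bar u_t\big\rangle\ge0\quad\text{a.e.} \tag{9}
$$

*Proof.* Let $A$ be the progressive set on which (9) fails, and put $w=\mathbf 1_A(v-\bar u)$. Since $U$ is convex, $u^j=\bar u+w/j$ is admissible for $j=1,2,\dots$. Let $\Delta\Theta^j$ and $R^j$ be the corresponding increments and remainders. Define
$$
\Lambda=\Big(\sum_{j\ge1}|\Delta\Theta^j|^2\Big)^{1/2},\qquad
\rho^j=\frac{|R^j|}{|\Delta\Theta^j|}\quad(\text{with }0/0=0).
$$
By Lemma 2.1,
$$
\|\Lambda\|^2\le K^2\|w\|^2\sum_{j\ge1}j^{-2}<\infty.
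$$
Thus $\Delta\Theta^j\to0$ a.e. Since $\mathcal H_t$ is differentiable at $\bar\Theta_t$, it follows that $\rho^j\to0$ a.e. By (7), $\rho^j\le C_1(\Gamma+\Lambda)$, so dominated convergence gives $\|\rho^j\|\to0$.

Optimality, (8), the Cauchy–Schwarz inequality and Lemma 2.1 now yield
$$
0\le j\big(J(u^j)-J(\bar u)\big)\le\mathbb E\int_0^T\mathbf 1_A\langle H^u_t,v-\bar u_t\rangle\,dt+K\|w\|\,\|\rho^j\|.
$$
Letting $j\to\infty$ shows that the integral is nonnegative. Its integrand is strictly negative on $A$ and zero elsewhere, so $A$ is null. ∎

**Remark 2.4.** If (9) holds for every $v\in U$, the exceptional set can be chosen independently of $v$. Take the union of the null sets over a countable dense subset of $U$, and use continuity in $v$.

The sufficient condition of [3] can be read off from the same identity.

**Theorem 2.5.** *Assume (H1)–(H2). Let $\bar u\in\mathcal U_{ad}$ and its adjoint processes satisfy (9) for every $v\in U$. If $\mathcal H_t$ is convex a.e., then $\bar u$ is optimal. In particular, this holds when $\Phi$ is convex, $h$ is affine, and $H(t,x,y,z,p_t,q_t,\varpi_t,u)$ is convex in $(x,y,z,u)$.*

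*Proof.* For any $u\in\mathcal U_{ad}$, Remark 2.4 gives $\langle H^u,\Delta u\rangle\ge0$ a.e., and convexity gives $R\ge0$ a.e. Hence $J(u)\ge J(\bar u)$ by (8). ∎

## 3. Efficient strategies

We illustrate Theorem 2.5 by verifying the known solution [2, 3] of (1)–(2). Assume that $r$, $B$ and the $d\times d$ matrix $D$ are deterministic, measurable and bounded, and that $DD^\top$ is uniformly positive definite. The model is Problem (FBIT) with forward equation (1) and
$$
U=\mathbb R^d,\qquad f=g=0,\qquad h(x)=x,\qquad\Phi(x,y)=(x-y)^2-\lambda x.
$$
Assumptions (H1)–(H2) hold, $\Phi$ is convex, and $H$ is linear in $(x,u)$. Put $\varphi=D^{-1}B^\top$, $\kappa=|\varphi|^2$, and
$$
M_t=\exp\Big(-\int_0^t\varphi_s^\top dW_s-\frac12\int_0^t\kappa_s\,ds\Big),
$$
$$
\zeta_t=\frac\lambda2\,e^{\int_t^T(\kappa_s-r_s)ds}M_t,\qquad
c=ae^{\int_0^Tr_sds}+\frac\lambda2\,e^{\int_0^T\kappa_sds}.
$$

**Proposition 3.1.** *Under these assumptions, $\bar u_t=\zeta_t(D_tD_t^\top)^{-1}B_t^\top$ minimizes (2), and*
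$$
\mathbb E\bar x_T=ae^{\int_0^Tr_sds}+\frac\lambda2\Big(e^{\int_0^T\kappa_sds}-1\Big),\qquad
\operatorname{Var}[\bar x_T]=\frac{\lambda^2}4\Big(e^{\int_0^T\kappa_sds}-1\Big).
$$

*Proof.* We have $\mathbb EM_t=1$ and $\mathbb EM_t^2=e^{\int_0^t\kappa_sds}$, so $\bar u$ is admissible. Also,
$$
B\bar u=\kappa\zeta,\qquad\bar u^\top D=\zeta\varphi^\top,\qquad d\zeta=(r-\kappa)\zeta\,dt-\zeta\varphi^\top dW.
$$
Hence $\bar x_t=ce^{-\int_t^Tr_sds}-\zeta_t$ solves (1). In particular, $\bar x_T=c-\frac\lambda2M_T$, which gives the stated mean and variance.

Since $\bar y_0=\mathbb E\bar x_T=c-\frac\lambda2$, equation (6) reduces to
$$
p\equiv0,\qquad dq=-rq\,dt+\varpi\,dW,\qquad q_T=-\lambda M_T.
$$
Its solution is $q_t=-\lambda e^{\int_t^Tr_sds}M_t$ and $\varpi=-q\varphi^\top$. Therefore $H^u=qB^\top+D\varpi^\top=0$, and Theorem 2.5 applies. ∎

When $\int_0^T\kappa_sds>0$, eliminating $\lambda$ gives the efficient frontier
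$$
\operatorname{Var}[\bar x_T]=\frac{\big(\mathbb E\bar x_T-ae^{\int_0^Tr_sds}\big)^2}{e^{\int_0^T\kappa_sds}-1},\qquad \mathbb E\bar x_T\ge ae^{\int_0^Tr_sds}.
$$

## 4. Conclusion

For a convex control domain and under (H1)–(H2), the SMP with coupled initial-terminal cost follows from Itô's product rule and one passage to the limit. The product rule gives a Lipschitz bound and an exact expansion with a single remainder. That remainder is $o(1/j)$ along perturbations of size $1/j$, which proves necessity. Under convexity it is nonnegative, which proves sufficiency. The coupling of $x_T$ and $y_0$ requires only the observation that $y_0$ is deterministic.
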